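# Trading Rollouts for Samples in max@k Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoning models are often scored on the best of several attempts, so compute can be spent either on training data or on more attempts. We determine how the two trade off in finite-horizon Markov decision processes with $S$ states, $A$ actions and horizon $H$. A learner with a generative model receives $L$ rollouts at test time, and must come within $\epsilon$ of the optimal max@k value for $K\le L$ rollouts. For $L=K$, the sample complexity is known to scale as $K/\epsilon^2$. We prove that one extra rollout already replaces $\epsilon^{-2}$ by $\epsilon^{-1}$, with bounds that match in every parameter, up to logarithms, for all $L\le 2K$. Beyond this range the rate follows a staircase: when $(SAH)^{j-1}\ll L/K\ll(SAH)^j$, it is $(K/\epsilon)^{1/j}$ for policies that remember only the rewards of earlier rollouts. For policies that remember everything, and $j\ge2$, it is $\min\{(K/\epsilon)^{1/j},\epsilon^{-1/(j-1)}\}$. Thus extra rollouts improve the exponent of the learning curve, and they can remove the polynomial dependence on $K$ altogether.

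## 1 Introduction

On hard coding and mathematical tasks, language models are commonly sampled many times and evaluated on their best response (Brown et al., 2024). Experiments indicate that such test-time compute can substitute for a considerable amount of training (Jones, 2021; Snell et al., 2025).

Poiani, Bernasconi and Celli (2026) recently developed a theory of this criterion, called max@k, in reinforcement learning (RL). They reached two main conclusions. First, an optimal policy needs to remember only the best return of its earlier rollouts. Second, learning a near-optimal policy for $K$ rollouts takes $K$ times more samples than classical RL.

In their framework, more rollouts make learning harder, because the benchmark rises with the budget. This leaves open the question raised by the experiments: *for a fixed target performance, how many training samples does an additional rollout save?*

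We answer this question by separating the two budgets. The benchmark knows the environment and has $K$ rollouts, while the learner has $L\ge K$. Returns are normalized to $[0,1]$, and we write

$$D=SAH,\qquad \rho=L/K,\qquad \eta=\min\{1,\rho-1\}.$$

Our contributions are the following.

1. In Section 3, we show that for $K\le L\le2K$ the minimax sample complexity is
$$\widetilde\Theta\left(\frac{KSAH^2}{\epsilon(\epsilon+\eta)}\right).$$
In particular, the rate $\epsilon^{-2}$ persists as $\epsilon\to0$ only if $L=K$.

2. In Sections 4.1 and 4.2, we show that the exponent then stays unchanged until $\rho$ is about $D$, and improves again with every further factor of $D$. The upper bound is attained by independent runs of a single policy, computable in polynomial time.

3. In Section 4.3, we show that history can no longer be compressed when the environment must be learned. For $D\ll\rho\ll D^2$ and constant $\epsilon$, policies that remember only past rewards need $\Omega(\sqrt K)$ samples. Policies with full history need $\mathrm{poly}(D,\log K)$.

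4. In Section 4.4, we show that the staircase requires a generative model. A learner that can only revisit states it has already reached needs $\Omega(K/\epsilon)$ samples for small $\epsilon$, even when $\rho$ is exponential in $H$.

The table gives the resulting dependence on $K$ and $\epsilon$. Each entry has matching upper and lower bounds, up to logarithms and a fixed polynomial in $D$.

| Rollouts | Memory of past rewards | Full history |
|---|---|---|
| $L=K$ | $K/\epsilon^2$ | same |
| $K<L\le2K$ | $K/(\epsilon(\epsilon+\eta))$ | same |
| $2\le\rho\ll D$ | $K/\epsilon$ | same |
| $D^{j-1}\ll\rho\ll D^j,\ j\ge2$ | $(K/\epsilon)^{1/j}$ | $\min\{(K/\epsilon)^{1/j},\epsilon^{-1/(j-1)}\}$ |

The proofs identify three uses of an extra attempt. Repeating an attempt compensates for noise in the estimated probabilities. Diversifying attempts covers transitions that were too rare to be seen in training. Recording attempts supplies new data on the states that can actually be reached. These are abstract counterparts of best-of-$N$ sampling, diverse search and test-time training.

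**Additional Related Works.** Comparing an algorithm with a benchmark that has fewer resources goes back to Sleator and Tarjan (1985) and, in auctions, to Bulow and Klemperer (1996). The closest results in learning concern bandits with probing. Bhaskara et al. (2023) showed that the better of two probes has logarithmic regret against the best single arm, and Guan (2026) obtained the minimax regret for any number of probes. We take from this work the idea that the surplus of a maximum can pay for estimation error. Their benchmark corresponds to $K=1$. The staircase relies on several rare transitions within one rollout, so it has no bandit counterpart.

For $K=L=1$, optimal rates with a generative model are due to Azar et al. (2013) and Li et al. (2020), and we use the total-variance argument of this literature. Our second algorithm borrows the distinction between known and unknown parts of an MDP from Kearns and Singh (2002), and the use of policy covers from Jin et al. (2020).

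## 2 Preliminaries

**Markov Decision Process.** We consider time-inhomogeneous MDPs with initial state $s_1$, unknown kernels $p_h(\cdot\mid s,a)$, and known rewards $r_h(s,a)\ge0$ satisfying $\sum_h\max_{s,a}r_h(s,a)\le1$. This includes terminal rewards. It also includes the rewards of Poiani et al. (2026) after division by $H$.

There are $D$ *triples* $\sigma=(s,a,h)$, and we write $p_\sigma=p_h(\cdot\mid s,a)$. We denote by $\Gamma\le S$ a known bound on the support size of each $p_\sigma$. A *rollout policy* $\pi$ is a randomized, history-dependent policy for one rollout. We write $\mathbb P^\pi$ for its trajectory law and $G$ for its return.

**The max@k Decision Process.** A policy for $L$ rollouts restarts from $s_1$ after each rollout. Its value is $V_L^\pi=\mathbb E^\pi[\max_{i\le L}G_i]$. We denote by $\Pi_{\rm hist}$ the class of all such policies, and by $V_K^\star$ the optimal value for $K$ rollouts.

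The subclass $\Pi_{\rm R}$ consists of policies that select each rollout policy using only internal randomness and the rewards of earlier rollouts. It contains independent sampling, as well as the compressed policies of Poiani et al. (2026). By their Proposition 2, $V_K^\star=u_1(0)$, where

$$u_{K+1}(M)=M,\qquad u_i(M)=\max_\pi\mathbb E^\pi[u_{i+1}(M\vee G)].\tag{1}$$

Here $\vee$ denotes the maximum, and $M$ is the best return so far.

**PAC Framework.** A learner makes at most $N$ adaptive queries. A query at $\sigma$ returns a sample from $p_\sigma$. The learner then outputs a policy $\hat\pi$ for $L$ rollouts. It is *$(\epsilon,\delta)$-correct* if, on every MDP,

$$\mathbb P\big(V_L^{\hat\pi}\ge V_K^\star-\epsilon\big)\ge1-\delta.$$

We call $V_K^\star-V_L^{\hat\pi}$ the *shortfall*. The notation $\widetilde O$ hides a fixed polynomial in $\log(DL/(\epsilon\delta))$, and $C$ denotes a universal constant that may change between occurrences.

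**Discretization.** Our algorithms query each triple $n$ times and form the empirical kernel $\hat p$. They also round rewards down to multiples of $1/Q$, where $Q=\lceil2H/\epsilon\rceil$. This lowers every return by at most $\epsilon/2$. In the upper bounds we therefore assume that rewards and returns lie in $\mathcal G=\{0,1/Q,\dots,1\}$, and prove that the shortfall is at most $\epsilon/2$.

## 3 Learning with a Few Extra Rollouts

We first treat $L\le2K$. Section 3.1 gives a lower bound, and Section 3.2 gives an algorithm that matches it.

### 3.1 Lower Bound

**Theorem 1 (Lower Bound, Few Extra Rollouts).** *Let $K\le L\le2K$, $S\ge2$, $A\ge128$, $H\ge4$, $\epsilon\le1/32$ and $\delta\le1/2$. Every $(\epsilon,\delta)$-correct learner, even with outputs in $\Pi_{\rm hist}$, satisfies*

$$N=\Omega\left(\frac{KSAH^2}{\epsilon(\epsilon+\eta)}\right).$$

**The Role of $\eta$.** Suppose that successes are rare. An action whose success probability is too small by a relative amount $\eta$ can then be compensated by a fraction $\eta$ of extra attempts. A hard instance must therefore separate good and bad actions by a relative amount of order $\epsilon+\eta$, which makes them easier to distinguish.

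### 3.2 Algorithm

The algorithm plans with a slightly risk-seeking objective and then repeats a few rollouts at random. Set $\lambda=\max\{\epsilon,\eta\}/16$ and compute

$$\hat v_{K+1}(M)=M,\qquad \hat v_i(M)=\frac1\lambda\log\max_\pi\mathbb E^\pi_{\hat p}\big[e^{\lambda\hat v_{i+1}(M\vee G)}\big].\tag{2}$$

Let $\pi_{i,M}$ be the maximizer found by backward induction over the state and the accumulated reward.

At test time there are $K$ *rounds*. Round $i$ runs $\pi_{i,M}$, where $M$ is the best return before that round. If $\eta<\epsilon$, the extra rollouts are not used. Otherwise, split the rounds into $\eta K$ consecutive blocks, each of length at most $2/\eta$. In each block, choose one round uniformly at random and run its rollout policy twice.

**Theorem 2 (Upper Bound, Few Extra Rollouts).** *For all $L\ge K$ and $\epsilon,\delta\in(0,1)$, this algorithm runs in polynomial time, outputs a policy in $\Pi_{\rm R}$, and is $(\epsilon,\delta)$-correct with*

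$$N=\widetilde O\left(\frac{KSAH^2}{\epsilon(\epsilon+\eta)}\right).$$

**Results.** With $L=K+1$, the cost is $\widetilde O(K^2SAH^2/\epsilon)$. With $L=2K$, it is $\widetilde O(KSAH^2/\epsilon)$. With $L=K$, replacing $\epsilon$ by $\epsilon/H$ recovers the inhomogeneous bound of Poiani et al. (2026), without its additive term $S^2AK^2H^3$.

**Technical Remarks.** The estimation error of a round is at most a small multiple of its variance, plus a term of order $1/n$. Repeating the round gains at least that variance. Two difficulties remain. First, one repetition must pay for a whole block, including later rounds whose distribution it changes. Second, $\hat v_{i+1}$ depends on the data used to plan round $i$. The usual treatment of this dependence produces a term of order $1/n$ that grows with $S$, and such a term is no longer negligible when the target rate is $1/n$. We avoid it with a variance-dependent simulation lemma that holds for all monotone utilities at once (Lemma 1).

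## 4 Learning with Many Extra Rollouts

We now let $\rho$ be large. Sections 4.1 and 4.2 establish the staircase. Sections 4.3 and 4.4 examine how it depends on the policy class and on the access model.

### 4.1 Lower Bound

**Theorem 3 (Lower Bound, Many Extra Rollouts).** *Let $j\ge1$ be an integer, $S\ge4$, $A\ge2$, $H\ge4j\log_2S$, $\epsilon\le1/8$ and $\delta\le1/2$. Suppose that*

$$\rho\le\frac1{32}\left(\frac D{16j}\right)^j.$$

*Consider a learner that is $(\epsilon,\delta)$-correct on all MDPs with $\Gamma=2$.*

*(i) If its outputs lie in $\Pi_{\rm R}$, or if $j=1$, then*
$$N=\Omega\left(\frac Dj\Big(\frac K\epsilon\Big)^{1/j}\right).$$

*(ii) If its outputs lie in $\Pi_{\rm hist}$, $j\ge2$ and $128\epsilon\rho^2\le1$, then*
$$N=\Omega\left(\frac Dj\min\left\{\Big(\frac K\epsilon\Big)^{1/j},\Big(\frac1{128\epsilon\rho^2}\Big)^{1/(j-1)}\right\}\right).$$

**The Origin of the Staircase.** Consider $j$ locks in series, each with about $D/j$ keys. The correct key opens its lock with probability $\gamma$, where $K\gamma^j\approx\epsilon$. Guessing all the keys at test time requires $\rho\approx(D/j)^j$. With fewer rollouts, the learner must see a lock open during training, which takes about $D/(j\gamma)$ queries. The next section shows that no MDP forces a worse exponent.

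### 4.2 Algorithm

Set

$$J=\left\lceil\log_2\frac{24L}\epsilon\right\rceil,\qquad \iota=\log\frac{32DS(L+1)}{\epsilon\delta}.$$

Let $n_\sigma$ be the number of samples at $\sigma$, which for now equals $n$. A transition $(\sigma,s')$ is *familiar* if $\hat p_\sigma(s')\ge100J^2\iota/n_\sigma$. Otherwise it is a *surprise*.

**Plans.** A *plan* from $z=(s,h)$ is a deterministic policy started at $z$. A *target* is either a triple or the symbol $\bot$, which denotes the end of the rollout.

For a plan $\pi$ and a target $\sigma$, let $d_z^\pi(\sigma,g)$ be the probability under $\hat p$ of reaching $\sigma$ without a surprise and with reward $g$. The reward is counted from $z$ and includes the reward at $\sigma$. Put $\bar d_z^\pi(\sigma,y)=\sum_{g\ge y}d_z^\pi(\sigma,g)$.

For each $l\in[J]$, find the largest $y\in\mathcal G$ for which some plan has $\bar d_z^\pi(\sigma,y)\ge2^{-l}$. Call this plan $\pi_{z,\sigma,l}$, choosing it arbitrarily if no such $y$ exists. These plans are computed by backward induction.

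**The policy $\pi^\circ$.** At the start of a rollout, and again after every surprise, do the following from the current position $z$.

1. With probability $1/2$, choose the target $\sigma=\bot$. Otherwise, choose a uniformly random triple.
2. Choose $l\in[J]$ uniformly at random.
3. Follow $\pi_{z,\sigma,l}$ until the next surprise or the end of the rollout.

**Theorem 4 (Upper Bound, Many Extra Rollouts).** *Let $j\ge1$ and $\rho\ge16J^2(4JD)^{j-1}$. The learner that outputs $L$ independent runs of $\pi^\circ$ runs in polynomial time and is $(\epsilon,\delta)$-correct with*

$$N=\widetilde O\left(\Gamma HD\Big(\frac K\epsilon\Big)^{1/j}\right).$$

**Results.** For fixed $j$, Theorems 3 and 4 locate both ends of the $j$-th step up to logarithmic factors. On that step they determine the exponent of $K/\epsilon$ for $\Pi_{\rm R}$. Their prefactors differ by $\widetilde O(\Gamma H)$, a gap that we leave open. Since the upper bound places the steps only up to powers of $J$, it does not cover the limit $\epsilon\to0$ with $L$ fixed.

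**Technical Remarks.** Rollouts with at least $j$ surprises have probability of order $n^{-j}$ and can be ignored. For the others, the policy never estimates the probability of a surprise. It guesses where the next one will occur, at a cost of about $D$ per guess. The unknown probabilities then multiply the learner's and the benchmark's chances in the same way.

### 4.3 On the Policy Space

A policy in $\Pi_{\rm hist}$ can use its own rollouts as data. Consider the policy that spends at most $L/2$ rollouts on the exploration procedure of Jin et al. (2020). It adds the observed transitions to the training set, recomputes $\pi^\circ$, and runs $\pi^\circ$ in the remaining rollouts.

**Theorem 5 (Full History Removes the Dependence on $K$).** *Let $j\ge2$ and $\rho\ge32J^2(4JD)^{j-1}$. The learner that outputs this policy is $(\epsilon,\delta)$-correct with*

$$N=\widetilde O\left(\Gamma HD\Big(\frac{D^6}\epsilon\Big)^{1/(j-1)}\right).$$

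**Results.** In Theorem 3(ii), we have $(128\rho^2)^{1/(j-1)}\le D^4$. The better of Theorems 4 and 5 therefore matches that lower bound, up to logarithms and a polynomial in $D$ whose degree does not depend on $j$. If the condition $128\epsilon\rho^2\le1$ fails, the bound of Theorem 5 is itself polynomial in $D$.

Comparing Theorem 5 with Theorem 3(i) at $j=2$ gives the separation announced in the introduction. The best past return is a sufficient memory when the MDP is known, but restricting a learner to it can cost a factor of $\sqrt K/\mathrm{poly}(D,\log K)$ in samples.

### 4.4 On the Generative Model

Call a learner *local* if it queries $(s,a,h)$ only when $(s,h)$ is the initial position or has been returned by an earlier query. This includes online RL, with or without resets.

**Proposition 1 (No Staircase for Local Learners).** *Let $S\ge2$, $\epsilon\le1/8$, $\delta\le1/2$ and $\rho\le A^{H-2}/32$. Every local $(\epsilon,\delta)$-correct learner with outputs in $\Pi_{\rm R}$ needs $N=\Omega(K/\epsilon)$. The same holds for $\Pi_{\rm hist}$ if $128\epsilon\rho^2\le1$.*

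Thus a generative model changes the exponent of $\epsilon$, which does not happen in classical tabular RL. It lets the learner prepare for states that are too rare to be reached in training.

## References

- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.
- B. Brown et al. Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787, 2024.
- J. Bulow, P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.
- Y. Guan. Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248, 2026.
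- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020. arXiv:2002.02794.
- A. L. Jones. Scaling scaling laws with board games. arXiv:2104.03113, 2021.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- R. Poiani, M. Bernasconi, A. Celli. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.
- D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.
- C. Snell, J. Lee, K. Xu, A. Kumar. Scaling LLM test-time compute optimally can be more effective than scaling parameters for reasoning. *ICLR*, 2025.

## A Proofs of Section 3: Few Extra Rollouts

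### A.1 Proof of Theorem 1

**Step 1: Instances.** There is an absorbing goal state, which pays $1$ at step $H$, and there are $S'=S-1$ other states. All other rewards are zero. Step $1$ leads to a uniformly random non-goal state.

Let $H'=H-2$. For each non-goal state $s$ and each $2\le h\le H-1$, draw a good action $\omega_{s,h}$ independently and uniformly. At $(s,h)$, the good action reaches the goal with probability $\beta'=\beta+(1-\beta)\Delta$, and every other action does so with probability $\beta$. Otherwise, the next state is a uniformly random non-goal state. We choose

$$KH'\Delta=32\epsilon,\qquad KH'\beta=\min\{1/2,\,8\epsilon/\eta\}.$$

Then $V_K^\star=1-\big((1-\beta)(1-\Delta)\big)^{KH'}$.

**Step 2: Value Analysis.** Run a policy $\pi$ for $L$ rollouts in the MDP with $\beta=\Delta=0$. Each pair $(s,h)$ is visited $L/S'$ times in expectation. Let $t^\pi_{s,h}(a)$ be the expected number of plays of $a$ at $(s,h)$, divided by $L/S'$. Thus $\sum_at^\pi_{s,h}(a)=1$. Let $\bar t$ be the average of $t^\pi_{s,h}(\omega_{s,h})$ over the $S'H'$ pairs.

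In the true MDP, give each of the $LH'$ trials two coins, with biases $\beta$ and $\Delta$. The second coin counts only when the good action is played. Until its first success, the policy behaves as in the MDP with $\beta=\Delta=0$. A union bound gives

$$V_L^\pi\le1-(1-\beta)^{LH'}+LH'\Delta\,\bar t.$$

Consequently,

$$V_K^\star-V_L^\pi\ge(1-\beta)^{KH'}\big[(1-\beta)^{\eta KH'}-(1-\Delta)^{KH'}\big]-64\epsilon\bar t\ge4\epsilon-64\epsilon\bar t.$$

Here we used $(1-\beta)^{KH'}\ge1/2$, $(1-\beta)^{\eta KH'}\ge1-8\epsilon$ and $(1-\Delta)^{KH'}\le1-16\epsilon$. A shortfall of at most $\epsilon$ forces $\bar t\ge3/64$. A correct learner therefore has $\mathbb E\bar t\ge3/128$.

**Step 3: Change of Measure.** Put $n_0=128N/(S'H')$. Pairs that receive more than $n_0$ queries contribute at most $1/128$ to $\bar t$.

Fix a pair $(s,h)$ and the other coordinates of $\omega$. Stop the learner, and set $t_{s,h}\equiv0$, if it is about to exceed $n_0$ queries at this pair. Compare the $A$ choices of $\omega_{s,h}$ with the instance that has no good action at $(s,h)$. A query to the good action contributes divergence

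$$\mathrm{kl}(\beta,\beta')\le\frac{(\beta'-\beta)^2}{\beta'(1-\beta')}\le\frac{2\Delta^2}\beta,$$

and other queries contribute nothing. Averaged over $\omega_{s,h}$, the total divergence is at most $2n_0\Delta^2/(A\beta)$. By the inequalities of Pinsker and Jensen, the stopped learner satisfies

$$\mathbb E\,t_{s,h}(\omega_{s,h})\le\frac1A+\sqrt{\frac{n_0\Delta^2}{A\beta}}.$$

Averaging over pairs and using $A\ge128$, we find that the square root is at least $1/128$. Hence $N=\Omega(S'H'A\beta/\Delta^2)$. Finally, $\beta/\Delta^2=\Omega\big(KH'/(\epsilon(\epsilon+\eta))\big)$. ∎

### A.2 Proof of Theorem 2

**Proof roadmap.** Lemma 1 compares $p$ and $\hat p$ within one rollout. Lemma 2 applies it to show that $\hat v$ is nearly optimistic, and that its true expected decrease in a round is controlled by a variance. We then show that the repetitions pay for these variances.

#### A.2.1 A Uniform Simulation Lemma

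For a kernel $q$ and $f:\mathcal G\to\mathbb R$, define

$$W^{q,f}_{H+1}(s,g)=f(g),\qquad W_h^{q,f}(s,g)=\max_a\sum_{s'}q_h(s'\mid s,a)\,W_{h+1}^{q,f}(s',g+r_h(s,a)).$$

At step $h$, the argument $g$ ranges over the points of $\mathcal G$ not exceeding $\sum_{l<h}\max r_l$. The map $f\mapsto W^{q,f}$ is monotone and commutes with adding constants.

**Lemma 1 (Uniform Simulation Lemma).** *Let $\xi=CH\log^4(2DQn/\delta)/n$. With probability at least $1-\delta$, the following holds for both $(q,q')=(p,\hat p)$ and $(q,q')=(\hat p,p)$. For every nondecreasing $f:\mathcal G\to[0,1]$ and every deterministic policy $\pi$ that is greedy for $W^{q',f}$,*

$$\big|\mathbb E^\pi_{q'}f(G)-\mathbb E^\pi_qf(G)\big|\le\sqrt{\xi\,\mathrm{Var}^\pi_qf(G)}+\xi.$$

*Proof.* We use chaining, with approximations taken from below.

*Step 1: Nets.* Let $t=\lceil\log_2n\rceil$. The points $0,\pm2^{-t},\pm2^{1-t},\dots,\pm1$ divide $[-1,1]$ into $2(t+1)$ intervals. For $0\le k\le t$, split each interval into $2^k$ equal parts, and let $\mathcal Y_k$ be the resulting grid. Rounding $y\in[-1,1]$ down to $\mathcal Y_k$ loses at most $2^{-k}\max\{|y|,1/n\}$.

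Let $\mathcal F_k$ be the set of nondecreasing maps $\mathcal G\to\mathcal Y_k$, and let $\mathcal F_{-1}=\{0\}$. Such a map is determined by where it first reaches each level. Thus $\log|\mathcal F_k|\le C2^k(t+1)\log(Q+2)$.

*Step 2: Good event.* Let $\ell=C\log^2(2DQn/\delta)$. Fix a triple $\sigma$ at step $h$, a reward $g$, maps $\phi'\in\mathcal F_k$ and $\phi''\in\mathcal F_{k-1}$, and $q'\in\{p,\hat p\}$. The function

$$\psi=\big(W_{h+1}^{q',\phi'}-W_{h+1}^{q',\phi''}\big)(\cdot,g)$$

depends only on samples from steps after $h$, so it is independent of $\hat p_\sigma$. By Lemma 6 and a union bound, with probability at least $1-\delta$ all these choices satisfy

$$|(q'_\sigma-q_\sigma)\psi|\le C\sqrt{\frac{2^k\ell\,\mathrm{Var}_{q_\sigma}\psi}n}+\frac{C2^k\ell\|\psi\|_\infty}n.\tag{3}$$

We work on this event.

*Step 3: Chaining.* Fix $f$ and $\pi$. Put $\phi=f-\mathbb E^\pi_qf(G)$ and $\mathsf v=\mathrm{Var}^\pi_qf(G)$. Let $\phi_k\in\mathcal F_k$ be $\phi$ rounded down, with $\phi_{-1}=0$. Define

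$$\Delta^k=W^{q',\phi}-W^{q',\phi_k}.$$

Then $|\Delta^k|\le2^{-k}$ for all $k\ge-1$, and $\Delta^k\ge0$ for $k\ge0$.

Below, expectations are under $\pi$ and $q$. One-step means and variances are evaluated at the current state, accumulated reward and action. Set

$$e_h=\frac1n+\sum_{k=0}^t\big|(q'-q)(\Delta^{k-1}_{h+1}-\Delta^k_{h+1})\big|,\qquad \mathcal E=\mathbb E\sum_he_h,\qquad T_k=\mathbb E\sum_h\mathrm{Var}_q\Delta^k_{h+1}.$$

Since $0\le\Delta^t\le1/n$, telescoping gives $|(q'-q)\Delta^k_{h+1}|\le e_h$ for every $k\ge-1$. In particular,

$$\big|\mathbb E^\pi_{q'}f(G)-\mathbb E^\pi_qf(G)\big|=\Big|\mathbb E\sum_h(q'-q)\Delta^{-1}_{h+1}\Big|\le\mathcal E.$$

By (3) and Cauchy–Schwarz,

$$\mathcal E\le C\sum_{k=0}^t\sqrt{\frac{2^kH\ell}n}\big(\sqrt{T_{k-1}}+\sqrt{T_k}\big)+\frac{C(t+1)H\ell}n.\tag{4}$$

*Step 4: Total variance.* The policy $\pi$ is greedy for $W^{q',\phi}$, and its action is feasible for $W^{q',\phi_k}$. Hence $0\le\Delta^k_h\le q'\Delta^k_{h+1}$ for $k\ge0$, while $\Delta_h^{-1}=q'\Delta^{-1}_{h+1}$. In both cases,

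$$(\Delta_h^k)^2\le(q'\Delta^k_{h+1})^2\le(q\Delta^k_{h+1})^2+2^{1-k}e_h.$$

Summing along the trajectory gives

$$T_k\le\mathbb E(\Delta^k_{H+1})^2+\mathbb E\sum_h\big[(\Delta_h^k)^2-(q\Delta^k_{h+1})^2\big]\le4^{-k}(\mathsf v+n^{-2})+2^{1-k}\mathcal E.$$

Substituting into (4) and summing the geometric series,

$$\mathcal E\le C\sqrt{\frac{H\ell}n}\Big(\sqrt{\mathsf v}+(t+1)\sqrt{\mathcal E}\Big)+\frac{C(t+1)H\ell}n.$$

Solving for $\mathcal E$ yields $\mathcal E\le C\sqrt{H\ell\mathsf v/n}+C(t+1)^2H\ell/n$. ∎

#### A.2.2 One Round

The functions $u_i$ and $\hat v_i$ are nondecreasing and take values in $[0,1]$. Let $m_i(M)$ and $w_i(M)$ be the mean and variance of $\hat v_{i+1}(M\vee G)$ when $\pi_{i,M}$ is run once in the true MDP.

**Lemma 2 (Optimism and Drift).** *On the event of Lemma 1, we have $\hat v_1(0)\ge V_K^\star-2K\xi/\lambda$. Moreover, for all $i$ and $M$,*

$$\hat v_i(M)\le m_i(M)+2\lambda w_i(M)+2\xi/\lambda.\tag{5}$$

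*Proof.* For $|x|\le1$, we have $1+x+x^2/3\le e^x\le1+x+x^2$. The lower bound, together with $\log(1+z)\ge3z/4$ on $[0,1/3]$, shows that every random variable $X\in[0,1]$ satisfies

$$\lambda^{-1}\log\mathbb Ee^{\lambda X}\ge\mathbb EX+\lambda\mathrm{Var}(X)/4.$$

Take $f=u_{i+1}(M\vee\cdot)$, and let $\pi$ be greedy for $W^{p,f}$. By (1), Lemma 1 and the AM–GM inequality,

$$u_i(M)\le\mathbb E^\pi_{\hat p}f+\frac\lambda4\mathrm{Var}^\pi_{\hat p}f+\frac{2\xi}\lambda\le\frac1\lambda\log\mathbb E^\pi_{\hat p}e^{\lambda f}+\frac{2\xi}\lambda.$$

Comparing with (2), the first claim follows by backward induction.

For the second claim, write $m=m_i(M)$ and $w=w_i(M)$, and take

$$F(g)=\lambda^{-1}\big(e^{\lambda(\hat v_{i+1}(M\vee g)-m)}-1\big).$$

This function is nondecreasing, its range has length at most $2$, and $\pi_{i,M}$ is greedy for $W^{\hat p,F}$. Under this policy,

$$\mathbb E_{\hat p}F\ge\hat v_i(M)-m,\qquad \mathbb E_pF\le\lambda w,\qquad \mathrm{Var}_pF\le4w.$$

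Applying Lemma 1 to $(F-\min F)/2$ gives

$$\hat v_i(M)-m\le\lambda w+2\sqrt{\xi w}+2\xi\le2\lambda w+2\xi/\lambda.\qquad∎$$

#### A.2.3 Putting Everything Together

Let $M_i$ be the best return before round $i$, and put $Y_i=\hat v_i(M_i)$. The value of the output policy is at least $\mathbb EY_{K+1}$.

**Case $\eta\ge\epsilon$.** Fix a block of length $b$ and condition on the best return at its start. Let $\nu_i$ be the law that $M_i$ would have if no round of the block were repeated. Put $a_i=\int w_i\,d\nu_i$.

Suppose that round $I$ is repeated. For $i\le I$, the law of $M_i$ is $\nu_i$. For $i>I$, it is at most $2\nu_i$. Indeed, the maximum of two identically distributed variables takes each value with at most twice the original probability, and later rounds preserve this domination.

For independent copies $X,X'\in[0,1]$,

$$\mathbb E[X\vee X']-\mathbb EX=\tfrac12\mathbb E|X-X'|\ge\mathrm{Var}X.$$

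Since $\hat v_{I+1}$ is nondecreasing, the repetition adds at least $a_I$ to the expected increment of $Y$ in round $I$. By (5) and averaging over $I$, the expected increment over the block is at least

$$\frac1b\sum_ia_i-4\lambda\sum_ia_i-\frac{2b\xi}\lambda\ge-\frac{2b\xi}\lambda,$$

because $4\lambda=\eta/4\le1/b$. Summing over blocks and using Lemma 2, the shortfall is at most $4K\xi/\lambda$.

**Case $\eta<\epsilon$.** Let $T=\sum_i\mathbb Ew_i(M_i)$. By telescoping and (5),

$$T\le1+\sum_i\mathbb E\big[Y_i^2-m_i(M_i)^2\big]\le1+4\lambda T+4K\xi/\lambda.$$

Thus $T\le2+8K\xi/\lambda$. By Lemma 2, the shortfall is at most

$$2\lambda T+4K\xi/\lambda\le\epsilon/4+5K\xi/\lambda.$$

In both cases it suffices that $\xi\le\epsilon\lambda/(20K)$. This holds for $n=\widetilde O\big(KH/(\epsilon(\epsilon+\eta))\big)$. The algorithm solves $K(Q+1)$ dynamic programs of polynomial size. ∎

## B Proofs of Section 4: Many Extra Rollouts

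### B.1 Proof of Theorem 3

**Step 1: Instances.** Let $S'\ge S/4$ be the largest power of two not exceeding $S-2$. There are $S'$ *lanes*, a *live* state and an absorbing *dead* state. The only reward is $1$, paid in the live state at step $H$.

Step $1$ leads to the live state with probability $\alpha$ and to the dead state otherwise. It is followed by $j$ stages, each of $H_0=\lfloor(H-2)/j\rfloor$ steps.

In the first $\log_2S'$ steps of a stage, a deterministic binary tree takes the agent from the live state to a lane of its choice. The tree nodes reuse the lane labels. In each remaining step, one action waits in the lane and the other actions are *keys*. A key is thus specified by a lane, a step and an action.

Stage $l$ has one correct key $\omega_l$, which leads to the live state with probability $\gamma$. Every other outcome of trying a key leads to the dead state, as does waiting at the last step of the stage. An agent that reaches the live state stays there until the next stage begins, or until the end of the rollout if no stage remains.

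The assumption on $H$ gives $H_0-\log_2S'\ge H/(2j)$. The number of keys per stage is therefore

$$B=S'(A-1)(H_0-\log_2S')\ge D/(16j).$$

Draw $\omega_1,\dots,\omega_j$ independently and uniformly. The *null* MDP has no correct keys.

In case (i), set $\gamma=(4\epsilon/K)^{1/j}$. In case (ii), set

$$\gamma=\max\big\{(4\epsilon/K)^{1/j},\,(128\epsilon\rho^2)^{1/(j-1)}\big\}\le1.$$

In both cases, choose $\alpha\le1$ so that $\alpha\gamma^j=4\epsilon/K$. Then $V_K^\star\ge1-e^{-4\epsilon}\ge3\epsilon$.

**Step 2: Value Analysis.** We claim that any policy $\pi$ in the relevant class, chosen independently of $\omega$, satisfies $\mathbb E_\omega V_L^\pi\le\epsilon/4$.

A rollout tries at most one key per stage. On average over $\omega$, a rollout policy independent of $\omega$ passes the first stage with probability at most $\alpha\gamma/B$. It passes all stages with probability at most $\alpha(\gamma/B)^j$.

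A policy in $\Pi_{\rm R}$ observes only zero rewards before its first success. Until then, it uses a sequence of rollout policies determined by its internal randomness. Hence

$$\mathbb E_\omega V_L^\pi\le L\alpha(\gamma/B)^j=4\epsilon\rho/B^j\le\epsilon/8.\tag{6}$$

A policy in $\Pi_{\rm hist}$ behaves as in the null MDP until a key works. The bound in (6) therefore applies to the probability that the first rollout to pass stage $1$ also succeeds. This settles $j=1$.

For $j\ge2$, some rollout passes stage $1$ with average probability at most $L\alpha\gamma/B$. Each later rollout succeeds with conditional probability at most $\alpha\gamma^j$. The later rollouts thus contribute at most

$$(L\alpha\gamma)(L\alpha\gamma^j)=16\epsilon^2\rho^2/\gamma^{j-1}\le\epsilon/8.$$

This proves the claim.

**Step 3: Coupling.** Run the learner on the null MDP. Its output is independent of $\omega$. By Markov's inequality, this output has value at least $2\epsilon$ in the true MDP with probability at most $1/8$.

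Couple this run with the run on the true MDP. They differ only if a query to a correct key succeeds. On average over $\omega$, the null run makes at most $N/B$ queries to correct keys. Correctness therefore implies

$$1/2\le1/8+\gamma N/B.$$

Hence $N\ge3D/(128j\gamma)$, which gives both bounds. ∎

### B.2 Proof of Theorem 4

**Proof roadmap.** We introduce hybrid weights, equal to $\hat p$ on familiar transitions and to $p$ on surprises. Lemma 3 compares them with the true probabilities. Lemma 4 compares $\pi^\circ$ with every other policy under these weights. Lemma 5 converts that comparison into a bound on the shortfall.

For later use, we allow unequal sample sizes $n_\sigma\ge n$. Put

$$\zeta=2^{-J},\qquad \theta_\sigma=\frac{200\Gamma J^2\iota}{n_\sigma},\qquad \theta=\frac{200\Gamma J^2\iota}n.$$

Lemmas 3–5 assume that

$$JH\theta\le\tfrac14\qquad\text{and}\qquad\Big|\sqrt{\hat p_\sigma(s')}-\sqrt{p_\sigma(s')}\Big|\le\sqrt{\iota/n_\sigma}\quad\text{for all }\sigma,s'.\tag{7}$$

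Under (7), each surprise at $\sigma$ has probability at most $\theta_\sigma/\Gamma$ under both kernels. Both are supported on the support of $p_\sigma$, so the surprises at $\sigma$ have total probability at most $\theta_\sigma$.

Let $\tilde p$ be the hybrid kernel, whose rows need not sum to one. Let $\widetilde{\mathbb P}^\pi$ be the measure on trajectories obtained by using $\tilde p$ in place of $p$.

**Lemma 3 (Hybrid Comparison).** *For every rollout policy $\pi$ and event $E$,*

$$\mathbb P^\pi(E)\le2\widetilde{\mathbb P}^\pi(E)+2\zeta,\qquad \widetilde{\mathbb P}^\pi(E)\le2\mathbb P^\pi(E)+4\zeta.$$

*Proof.* Fix $\sigma$, and let $x=\tilde p_\sigma/p_\sigma-1$ on the support of $p_\sigma$. On surprises, $x=0$. On familiar transitions, (7) gives $|\sqrt{p_\sigma/\hat p_\sigma}-1|\le1/(10J)$. It follows that $|x|\le1/(4J)$ and

$$p_\sigma x^2=\big(\sqrt{\hat p_\sigma}-\sqrt{p_\sigma}\big)^2\big(1+\sqrt{\hat p_\sigma/p_\sigma}\big)^2\le5\iota/n.$$

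Moreover, $\sum_{s'}p_\sigma x$ is the difference between the two surprise masses, so its absolute value is at most $\theta$.

Taylor's theorem gives $(1+x)^{\pm J}\le1\pm Jx+2J^2x^2$. Therefore

$$\sum_{s'}p_\sigma(1+x)^{\pm J}\le1+J\theta+10J^2\Gamma\iota/n\le1+2J\theta.$$

Let $\Lambda=d\widetilde{\mathbb P}^\pi/d\mathbb P^\pi$. Multiplying over the steps, we obtain $\mathbb E^\pi\Lambda^{\pm J}\le e^{2JH\theta}\le2$. Hence $\mathbb P^\pi(\Lambda<1/2)\le2\zeta$ and $\mathbb E^\pi[\Lambda\mathbf 1\{\Lambda>2\}]\le4\zeta$. Both claims follow. ∎

Let $U_i(z,y)$ be the largest hybrid weight that a policy started at $z$ assigns to trajectories with exactly $i$ surprises and reward at least $y$. Let $R_i(z,y)$ be the same weight for $\pi^\circ$ started afresh at $z$. Both are nonincreasing in $y\in\mathbb R$.

**Lemma 4 (Cost of a Surprise).** *Let $c_i=4J(4JD)^i$. For all $i\ge0$, $z$ and $y$,*

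$$U_i(z,y)\le c_i\big(R_i(z,y)+\zeta\big).$$

*Proof.* Let $d_z^\circ$ and $\bar d_z^\circ$ be the averages of $d_z^\pi$ and $\bar d_z^\pi$ over the random plan drawn at $z$.

Fix a triple $\sigma$ and $y\in\mathcal G$, and put $b=\max_\pi\bar d_z^\pi(\sigma,y)$. If $b\ge\zeta$, choose $l\in[J]$ with $2^{-l}\le b\le2^{1-l}$. The threshold used to define $\pi_{z,\sigma,l}$ is at least $y$, so this plan has $\bar d_z(\sigma,y)\ge b/2$. It is drawn with probability at least $1/(2JD)$. In all cases, therefore,

$$b\le4JD\,\bar d_z^\circ(\sigma,y)+\zeta.$$

Every nondecreasing $\phi:\mathcal G\to[0,1]$ is a nonnegative combination of threshold indicators, with total weight at most one. Thus every plan $\pi$ satisfies

$$\sum_gd_z^\pi(\sigma,g)\phi(g)\le4JD\sum_gd_z^\circ(\sigma,g)\phi(g)+\zeta.\tag{8}$$

For the target $\bot$, the same argument gives $4J$ in place of $4JD$. This proves the lemma for $i=0$.

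Now let $i\ge1$. For a triple $\sigma$ at step $h$ and $F\in\{U_{i-1},R_{i-1}\}$, write

$$(P_\sigma F)(y)=\sum_{s':\,(\sigma,s')\text{ is a surprise}}p_\sigma(s')\,F\big((s',h+1),y\big).$$

Deterministic policies attain $U_i$, by linearity. Splitting a trajectory at its first surprise gives

$$\begin{aligned}
U_i(z,y)&\le\max_\pi\sum_{\sigma,g}d_z^\pi(\sigma,g)\,(P_\sigma U_{i-1})(y-g),\\
R_i(z,y)&=\sum_{\sigma,g}d_z^\circ(\sigma,g)\,(P_\sigma R_{i-1})(y-g),
\end{aligned}$$

where $\sigma$ ranges over triples. Since $\sum_{\sigma,g}d_z^\pi(\sigma,g)\le H$, these recursions show that $R_i\le(H\theta)^i\le1$.

We may therefore apply the induction hypothesis, and then (8) with $\phi(g)=(P_\sigma R_{i-1})(y-g)$. This gives

$$U_i(z,y)\le c_{i-1}\big(4JD\,R_i(z,y)+D\zeta+H\theta\zeta\big)\le c_i\big(R_i(z,y)+\zeta\big).\qquad∎$$

**Lemma 5 (Shortfall Bound).** *Let $\chi=\max_\pi\mathbb P^\pi(\text{at least }j\text{ surprises})$, where $\pi$ ranges over rollout policies. If $16J^2(4JD)^{j-1}K\le L'\le L$, then $L'$ independent runs of $\pi^\circ$ have shortfall at most $K\chi+\epsilon/8$.*

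*Proof.* Fix $y\in[0,1]$ and put $F=\mathbb P^{\pi^\circ}(G\ge y)$. Sum Lemma 4 over $i<j$, use $\sum_{i<j}c_i\le2c_{j-1}$, and apply Lemma 3 on both sides. Every rollout policy then satisfies

$$\mathbb P^\pi(G\ge y)\le\chi+4c_{j-1}(F+4\zeta)\le\chi+\frac{L'}{JK}(F+4\zeta).$$

Let $x$ be the probability that the optimal policy for $K$ rollouts obtains a return of at least $y$. A union bound over its rollouts gives

$$x':=(x-K\chi-2L\zeta)^+\le\min\{1,\,L'F/J\}.$$

The learner obtains a return of at least $y$ with probability at least

$$1-e^{-L'F}\ge1-e^{-Jx'}\ge x'-e^{-J}\ge x-K\chi-3L\zeta.$$

The second inequality follows from concavity. Integrate over $y$ and use $3L\zeta\le\epsilon/8$. ∎

*Proof of Theorem 4.* Take $n=\lceil800\,\Gamma HJ^3\iota\,(K/\epsilon)^{1/j}\rceil$, so that $H\theta\le(\epsilon/K)^{1/j}/(4J)$. By Lemma 7 and a union bound, (7) holds with probability at least $1-\delta$.

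Each step is a surprise with conditional probability at most $\theta$. Hence $\chi\le(H\theta)^j\le\epsilon/(8K)$. By Lemma 5, the shortfall is at most $\epsilon/4$. ∎

### B.3 Proof of Theorem 5

**Step 1: Exploration.** Let $\nu=CD^5\iota^3/L$, and let $\mathbb P^\pi(\sigma)$ be the probability that $\pi$ visits $\sigma$. We claim that, except with probability $\epsilon\delta/16$, the sample sizes after exploration satisfy

$$\max_\pi\mathbb P^\pi(\sigma)\le\nu\,n_\sigma\qquad\text{for all }\sigma.\tag{9}$$

If $\nu\ge1$, this holds without exploration. Otherwise, apply Lemma 8 with failure probability $\epsilon\delta/32$. For $C$ large enough, it uses at most $L/4$ rollouts. Run the resulting policy $\mu$ for $\lfloor L/4\rfloor$ further rollouts.

By a Chernoff bound, except with probability $\epsilon\delta/32$, every triple is visited at least $L\mathbb P^\mu(\sigma)/10-\iota$ times. Then

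$$2D\,\mathbb P^\mu(\sigma)\le20D(n_\sigma+\iota)/L\le\nu n_\sigma,$$

and (9) follows from Lemma 8.

**Step 2: Good Event.** The successive outcomes at each triple can be read from a fixed i.i.d. sequence, and $n\le n_\sigma\le n+L$. By Lemma 7 and a union bound over these sample sizes, the concentration condition in (7) fails with probability at most $\epsilon\delta/16$.

The total failure probability is at most $\epsilon\delta/8$. By Markov's inequality, with probability at least $1-\delta$ over the training data, the conditional failure probability at test time is at most $\epsilon/8$.

**Step 3: Surprises.** By (9), any rollout policy meets a surprise with probability at most

$$\sum_\sigma\mathbb P^\pi(\sigma)\theta_\sigma\le200\,\Gamma DJ^2\iota\nu\le\Psi/K,\qquad\text{where }\Psi=CD^6J^2\iota^4.$$

Here we used $\rho\ge D\ge\Gamma$. Conditioning on the first surprise gives $K\chi\le\Psi(H\theta)^{j-1}$.

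Take $n=\lceil800\,\Gamma HJ^3\iota\,(\Psi/\epsilon)^{1/(j-1)}\rceil$. Then $JH\theta\le1/4$ and $K\chi\le\epsilon/8$. At least $L/2$ rollouts remain, so Lemma 5 applies. Including the failure event, the shortfall is at most $3\epsilon/8$. ∎

### B.4 Proof of Proposition 1

Use only a live state and an absorbing dead state. Step $1$ leads to the live state with probability $\alpha=4\epsilon/K$. At each step $2,\dots,H-1$, one secret, uniformly random action keeps the agent alive, and all others lead to the dead state. The live state pays $1$ at step $H$. As before, $V_K^\star\ge3\epsilon$.

Consider a policy chosen independently of the secret actions. As in Step 2 of Section B.1, its average value is at most $L\alpha A^{-(H-2)}\le\epsilon/8$ if it lies in $\Pi_{\rm R}$. For $\Pi_{\rm hist}$, the rollouts after the first one to survive step $1$ add at most $(L\alpha)^2\le\epsilon/8$.

A local learner observes nothing about the secret actions until a query at step $1$ returns the live state. This happens with probability at most $N\alpha$. The coupling in Step 3 of Section B.1 gives $1/2\le1/8+N\alpha$, so $N\ge3K/(32\epsilon)$. ∎

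## C Auxiliary Lemmas

**Lemma 6 (Bernstein Inequalities).** *Let $\hat q$ be the empirical distribution of $n$ independent samples from $q$. For a fixed bounded function $\psi$ and $x>0$, with probability at least $1-5e^{-x}$,*

$$|(\hat q-q)\psi|\le\sqrt{\frac{2x\min\{\mathrm{Var}_q\psi,\mathrm{Var}_{\hat q}\psi\}}n}+\frac{6x\|\psi\|_\infty}n.$$

*Proof.* Combine Bernstein's inequality with Theorem 1 of Audibert et al. (2009). ∎

**Lemma 7 (Square-Root Concentration).** *If $\hat q$ is the mean of $n$ independent Bernoulli variables with parameter $q$, then*

$$\mathbb P\big(|\sqrt{\hat q}-\sqrt q|>\sqrt{x/n}\big)\le2e^{-x}.$$

*Proof.* Apply the Chernoff bound and $\mathrm{kl}(a,q)\ge(\sqrt a-\sqrt q)^2$. ∎

**Lemma 8 (Theorem 3.3 in Jin et al., 2020).** *Let $\nu,\delta'\in(0,1)$. There is an algorithm that uses $O\big(S^3AH^5\nu^{-1}\log^3(D/(\nu\delta'))\big)$ rollouts in an unknown MDP and returns a rollout policy $\mu$. With probability at least $1-\delta'$, every triple $\sigma$ satisfies*

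$$\max_\pi\mathbb P^\pi(\sigma)\le\max\{\nu,\,2D\,\mathbb P^\mu(\sigma)\}.$$
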